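\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}

\begin{document}
\title[A short proof of a PINN error estimate]
{A short proof of the error estimate for Physics-Informed Neural Networks
in the heat-wave Fluid-Structure Interaction system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Geredeli, Rahman and Verma bounded the error of a physics-informed neural
network (PINN) for a coupled heat-wave system in terms of the training error
and the number of quadrature points. We give a short, self-contained proof of
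their theorem. Up to a dissipation term of favorable sign, the squared error
equals the integral of the residuals against explicit multipliers. We apply the
quadrature rule to this integral and then use the Cauchy--Schwarz inequality.
Neither Gr\"onwall's inequality nor the generalization error enters the proof.
The argument also improves the boundary and interface rates from $M^{-1/(2d)}$
to $M^{-1/d}$, and needs a $C^2$ solution in place of a $C^4$ one.
\end{abstract}
\maketitle

\section{Introduction}

A heat equation and a wave equation which exchange velocity and flux across a
fixed interface form a basic linear model of fluid-structure interaction (FSI);
see, e.g., \cite{ZZ}. A physics-informed neural network (PINN) \cite{RPK}
approximates the solution of such a system by making its residuals small at
finitely many points. The task of the error analysis is to pass from the
resulting training error $E_T$ to the total error $\cE$, measured in the energy
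norm.

The usual route is that of Mishra and Molinaro \cite{MM}. A stability estimate
bounds $\cE$ in terms of the $L^2$ norms of the residuals, which make up the
generalization error $E_G$. Quadrature estimates for the squared residuals then
compare $E_G$ with $E_T$. This route was followed for the Navier--Stokes
equations in \cite{DJM}, for wave equations in \cite{QZHD}, and for two-phase
flow and Navier--Stokes--elasticity problems in \cite{ZHS}. For the heat-wave
system in dimension $d\in\{2,3\}$, it led Geredeli, Rahman and Verma to their
main result \cite[Theorem 3.7]{GRV}: if the solution and the activation function
are of class $C^4$, then
\begin{equation}\label{old}
\cE^2=O\Big(E_T+E_T^2+M_{IC}^{-1/d}+M_{PDE}^{-1/(d+1)}
+M_{BC}^{-1/(2d)}+M_{IF}^{-1/(2d)}\Big).
\end{equation}
Here $M_{IC}$, $M_{PDE}$, $M_{BC}$ and $M_{IF}$ count the initial, interior,
boundary and interface quadrature points, and the implied constant may depend on
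the problem and on the class of networks. Their proof, the only one known to us,
uses trace inequalities, a higher regularity theorem and Gr\"onwall's inequality
for the stability step. For the second step it uses fourth-order derivative
bounds for the network and a separate estimate of each residual.

Since $E_G$ does not appear in \eqref{old}, one may try to do without it. This
suggests two questions:
\begin{itemize}
\item[\textbf{[Q1]}] Is there an exact formula for the total error in terms of
integrals over the sets on which the network is trained?
\item[\textbf{[Q2]}] Does the quadrature rule, applied directly to this formula,
give \eqref{old}?
\end{itemize}
Both answers are positive (Theorems~\ref{identity} and \ref{main}). Write $r$
for the residuals, $z$ for the multipliers of the energy method weighted by
$T-t$, $Q$ for the quadrature rule, and $h$ for its spacing. The whole proof is
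then the chain
\[
\cE^2\le\int r\cdot z=Q[r\cdot z]+O(h)\le E_T\,Q[|z|^2]^{1/2}+O(h).
\]
The point is the order of the last two steps. The usual route applies
Cauchy--Schwarz first and quadrature second. It must therefore estimate the norm
of each residual, and on the boundary it takes the square root of a quadrature
error. In the opposite order, all residuals are treated at once and no such
square root occurs.

The individual ingredients are known. The energy computation is the classical
one, also used in \cite{GRV}. Exact error identities and weighted residual
representations are standard in a posteriori analysis \cite{AP,BR}. Boundary
terms are controlled by $C^1$ norms in \cite{MM,DJM}. H\"older or Lipschitz
control of residuals between training points appears in \cite{SDK,WZTL}, and
compactness of the class of networks is used in \cite{MFDL}. Our contribution is
the arrangement above and the stronger estimate which it gives.

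\medskip
\textbf{Plan of the Paper.} The rest of Section 1 states the PDE system, and
Section 2 fixes notation. Section 3 sets up the PINN and proves the error
identity and the main theorem. The Appendix contains the proof of an elementary
quadrature estimate. No result of the works cited above is used in the proofs.

\subsection{Description of the Coupled Heat-Wave Interaction PDE Problem}
Let $T>0$ and $d\in\{2,3\}$. The structure and the surrounding fluid occupy
disjoint bounded domains $\Omega_s,\Omega_f\subset\mathbb R^d$ with $C^2$
boundaries $\partial\Omega_s=\Gamma_s$ and
$\partial\Omega_f=\Gamma_s\cup\Gamma_f$, where $\Gamma_s\cap\Gamma_f=\emptyset$.
Let $\nu$ be the outward unit normal of $\Omega_f$, so that $-\nu$ is the
outward unit normal of $\Omega_s$. The $\mathbb R^d$-valued unknowns $u$ and $w$
satisfy
\begin{equation}\label{pde}
\left\{
\begin{aligned}
u_t-\Delta u&=f_1&&\text{in }(0,T)\times\Omega_f,\\
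w_{tt}-\Delta w+w&=f_2&&\text{in }(0,T)\times\Omega_s,\\
u&=0&&\text{on }(0,T)\times\Gamma_f,\\
u=w_t,\quad\partial_\nu u&=\partial_\nu w&&\text{on }(0,T)\times\Gamma_s,\\
(w,w_t,u)&=(w_0,w_{01},u_0)&&\text{at }t=0.
\end{aligned}
\right.
\end{equation}
We assume that the sources $f_1,f_2$ are Lipschitz; the analysis in \cite{GRV}
takes them to be zero. The energy space is
$\mathbf H=H^1(\Omega_s)\times L^2(\Omega_s)\times L^2(\Omega_f)$, with
\[
\|(v_1,v_2,v_3)\|_{\mathbf H}^2
=\int_{\Omega_s}\big(|v_1|^2+|\nabla v_1|^2+|v_2|^2\big)+\int_{\Omega_f}|v_3|^2 .
\]

\section{Preliminaries}

Throughout, $(w,w_t,u)$ is a solution of \eqref{pde} with
\begin{equation}\label{reg}
u\in C^2([0,T]\times\overline\Omega_f),\qquad
w\in C^2([0,T]\times\overline\Omega_s).
\end{equation}
The $C^k$ norm of a function is the largest supremum norm among the derivatives
of order at most $k$ of its components. For a function $g$ on a subset of
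Euclidean space, put
\[
\|g\|_\infty=\sup_y|g(y)|,\qquad
\|g\|_{\Lip}=\|g\|_\infty+\sup_{y\ne y'}\frac{|g(y)-g(y')|}{|y-y'|}.
\]
This norm does not increase under restriction, and it obeys the product rule
\begin{equation}\label{prod}
\|g_1\cdot g_2\|_{\Lip}\le
\|g_1\|_{\Lip}\|g_2\|_\infty+\|g_1\|_\infty\|g_2\|_{\Lip}.
\end{equation}
Since the boundaries are $C^2$, the normal $\nu$ is Lipschitz, and
$\|g\|_{\Lip}\le C\|g\|_{C^1}$ on each of the two cylinders in \eqref{reg}.

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $T$, the domains,
the sources, the norms in \eqref{reg}, and the boxes and constant $c$ fixed in
Section~\ref{quad}. Thus $C$ is independent of the network and of the number of
quadrature points.

\section{Neural Networks for the PDE system \eqref{pde}}

The networks, quadrature rules and loss are those of \cite{GRV}, except that we
ask for one derivative fewer of the activation function.

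\begin{definition}\label{NN}
Fix $\sigma\in C^3(\mathbb R)$, $R>0$, and integers $L\ge2$, $W\ge1$. A parameter
$\theta\in\Theta_{L,W,R}$ is a list of affine maps
$A_k:\mathbb R^{l_{k-1}}\to\mathbb R^{l_k}$, $1\le k\le L$, with all weights and
biases in $[-R,R]$, where $l_0=d+1$, $l_L=2d$ and $1\le l_1,\dots,l_{L-1}\le W$.
With $\sigma$ acting componentwise, the associated network is
\[
\Phi_\theta=(u_\theta,w_\theta)
=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_1:
\ \mathbb R^{d+1}\to\mathbb R^d\times\mathbb R^d .
\]
\end{definition}

\subsection{Quadrature rules}\label{quad}
Let $\Lambda$ be one of $\Omega_f$, $\Omega_s$, $(0,T)\times\Omega_f$,
$(0,T)\times\Omega_s$, and let $m$ be its dimension. Cut a fixed box containing
$\Lambda$ into $M=N^m$ congruent cells $K_i$, with $N$ in each direction, and let
$y_i$ be their midpoints. If instead $\Lambda$ is $(0,T)\times\Gamma_f$ or
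$(0,T)\times\Gamma_s$, then $m=d$ and the $M$ cells $K_i$ partition $\Lambda$
itself. Each contains a node $y_i$ and has diameter at most $cM^{-1/d}$, with $c$
fixed. In both cases
\[
Q_M^\Lambda[g]=\sum_{i:\ y_i\in\Lambda}|K_i|\,g(y_i),
\]
where $|K_i|$ is the $m$-dimensional measure. Uniformly spaced surface cells give
the weights $\Delta s\,\Delta t$ of \cite{GRV}; see Remark~\ref{other} for other
conventions. The following standard estimate is proved in the Appendix.

\begin{lemma}\label{Qlem}
For every Lipschitz function $g:\Lambda\to\mathbb R$,
\[
\Big|\int_\Lambda g-Q_M^\Lambda[g]\Big|\lesssim\|g\|_{\Lip}\,M^{-1/m}.
\]
In particular, $Q_M^\Lambda[1]\lesssim1$.
\end{lemma}

\subsection{Physics-Informed Neural Networks}
Substituting the network into \eqref{pde} leaves the residuals
\begin{align*}
\text{Interior:}\quad
&\cR_u=\partial_tu_\theta-\Delta u_\theta-f_1,\qquad
\cR_w=\partial_{tt}w_\theta-\Delta w_\theta+w_\theta-f_2,\\
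\text{Boundary:}\quad&\cR_{BC}=u_\theta,\\
\text{Interface:}\quad
&\cR_{IF1}=u_\theta-\partial_tw_\theta,\qquad
\cR_{IF2}=\partial_\nu u_\theta-\partial_\nu w_\theta,\\
\text{Initial:}\quad
&(\cR_{IC1},\cR_{IC2},\cR_{IC3})
=(w_\theta,\partial_tw_\theta,u_\theta)|_{t=0}-(w_0,w_{01},u_0).
\end{align*}
Set $\hat u=u_\theta-u$ and $\hat w=w_\theta-w$. The total error $\cE$ is given by
\[
\cE^2=\|\hat u\|_{L^2((0,T)\times\Omega_f)}^2
+\|\hat w_t\|_{L^2((0,T)\times\Omega_s)}^2
+\|\hat w\|_{L^2(0,T;H^1(\Omega_s))}^2 .
\]
We collect the residuals which live on the same set $\Lambda_j$ into a vector
$r_j$, and pair it with a multiplier $z_j$. The last two columns record the
dimension of $\Lambda_j$ and its number of quadrature points.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c|c|c}
j&\Lambda_j&r_j&z_j&m_j&M_j\\\hline
1&(0,T)\times\Omega_f&\cR_u&2(T-t)\,\hat u&d+1&M_{PDE}\\
2&(0,T)\times\Omega_s&\cR_w&2(T-t)\,\hat w_t&d+1&M_{PDE}\\
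3&(0,T)\times\Gamma_f&\cR_{BC}&2(T-t)\,\partial_\nu\hat u&d&M_{BC}\\
4&(0,T)\times\Gamma_s&(\cR_{IF1},\cR_{IF2})
 &2(T-t)\,(\partial_\nu\hat u,\hat w_t)&d&M_{IF}\\
5&\Omega_s&(\cR_{IC1},\nabla\cR_{IC1},\cR_{IC2})&T\,r_5&d&M_{IC}\\
6&\Omega_f&\cR_{IC3}&T\,r_6&d&M_{IC}
\end{array}
\]
With this notation, \textbf{[Q1]} is answered by an identity.

\begin{theorem}\label{identity}
For every $\theta\in\Theta_{L,W,R}$,
\begin{equation}\label{id}
\cE^2+2\int_0^T(T-t)\,\|\nabla\hat u\|_{L^2(\Omega_f)}^2\,dt
=\sum_{j=1}^6\int_{\Lambda_j}r_j\cdot z_j .
\end{equation}
\end{theorem}

\begin{proof}
Let $e(t)=\|(\hat w,\hat w_t,\hat u)(t)\|_{\mathbf H}^2$, which is $C^1$ by
\eqref{reg}. Integration by parts gives
\begin{equation}\label{ibp}
\cE^2=\int_0^Te(t)\,dt=T\,e(0)+\int_0^T(T-t)\,e'(t)\,dt,
\end{equation}
and $T\,e(0)$ is the sum of the terms $j=5,6$ in \eqref{id}. Since
$\hat u_t=\Delta\hat u+\cR_u$ and $\hat w_{tt}+\hat w=\Delta\hat w+\cR_w$, Green's
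formula yields
\begin{align*}
\tfrac12e'+\|\nabla\hat u\|_{L^2(\Omega_f)}^2
={}&\int_{\Omega_f}\cR_u\cdot\hat u+\int_{\Omega_s}\cR_w\cdot\hat w_t\\
&+\int_{\Gamma_f}\hat u\cdot\partial_\nu\hat u
+\int_{\Gamma_s}\big(\hat u\cdot\partial_\nu\hat u
-\hat w_t\cdot\partial_\nu\hat w\big).
\end{align*}
On $\Gamma_f$ we have $\hat u=\cR_{BC}$. On $\Gamma_s$ the integrand equals
\[
(\hat u-\hat w_t)\cdot\partial_\nu\hat u
+(\partial_\nu\hat u-\partial_\nu\hat w)\cdot\hat w_t
=\cR_{IF1}\cdot\partial_\nu\hat u+\cR_{IF2}\cdot\hat w_t .
\]
Substituting for $e'$ in \eqref{ibp} therefore produces the terms $j=1,\dots,4$
and the dissipation term.
\end{proof}

To apply Lemma~\ref{Qlem} to \eqref{id} we need three derivatives of the network.
Only the first assertion of the next lemma is required for \eqref{old}. The
second, a low-order counterpart of the bounds in \cite{DJM} and
\cite[Lemma 3.4]{GRV}, makes the dependence on the size of the network explicit.

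\begin{lemma}\label{net}
Let $D=[0,T]\times(\overline\Omega_f\cup\overline\Omega_s)$. There is
$B=B(L,W,R,\sigma,D)\ge1$ such that
\[
\|\Phi_\theta\|_{C^k(D)}\le B^k\qquad
\text{for }k=1,2,3\text{ and all }\theta\in\Theta_{L,W,R}.
\]
If $R\ge1$ and $s:=\max\{1,\|\sigma\|_{C^3(\mathbb R)}\}<\infty$, one may take
$B=(2sWR)^L$.
\end{lemma}

\begin{proof}
The set $\Theta_{L,W,R}$ is a finite union of compact cubes, and
$\partial_y^\alpha\Phi_\theta(y)$ is jointly continuous in $(\theta,y)$ for
$|\alpha|\le3$. This proves the first assertion.

For the second, say that a scalar function $p$ has \emph{size} $b$ if
$|\partial^\alpha p|\le b^{|\alpha|}$ for $1\le|\alpha|\le3$. In that case the
chain rule writes a derivative of $\sigma\circ p$ of order $k=1,2,3$ as a sum of
$1,2,5$ terms respectively, each bounded by $sb^k$. So $\sigma\circ p$ has size
$2sb$. The components of $A_1$ have size $R$, and each later affine map
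multiplies the size by at most $WR$. Hence the components of $\Phi_\theta$ have
size $R(2sWR)^{L-1}\le B$. Their values are bounded by $R(Ws+1)\le B$.
\end{proof}

\begin{definition}[Training Error]
With $Q_j=Q_{M_j}^{\Lambda_j}$, and $S$ denoting the nodes and weights of these
rules, the training error $E_T=E_T(\theta,S)\ge0$ is given by
\[
E_T^2=\sum_{j=1}^6Q_j\big[|r_j|^2\big].
\]
\end{definition}

We can now answer \textbf{[Q2]}.

\begin{theorem}\label{main}
Let $T>0$ and $d\in\{2,3\}$, let the solution of \eqref{pde} satisfy
\eqref{reg}, and let $B$ be as in Lemma~\ref{net}. Then, for every
$\theta\in\Theta_{L,W,R}$,
\begin{equation}\label{new}
\cE^2\lesssim B\,E_T(\theta,S)
+B^4\Big(M_{IC}^{-1/d}+M_{PDE}^{-1/(d+1)}+M_{BC}^{-1/d}+M_{IF}^{-1/d}\Big).
\end{equation}
\end{theorem}

\begin{remark}
Theorem~\ref{main} contains \cite[Theorem 3.7]{GRV}. Its hypotheses are weaker,
and \eqref{new} implies \eqref{old} because $M^{-1/d}\le M^{-1/(2d)}$ for
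$M\ge1$. The constant is uniform over $\Theta_{L,W,R}$, so $\theta$ may depend on
$S$, as it does for a trained network.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{main}]
Each $r_j$ involves at most two derivatives of $\Phi_\theta$, and each $z_j$ at
most one. The dependence on these derivatives is affine, with fixed Lipschitz
coefficients built from $T$, $t$, $\nu$, the sources, and the derivatives of
$u,w$ of order at most one. Lemma~\ref{net} therefore gives
\[
\|z_j\|_\infty\lesssim B,\qquad
\|z_j\|_{\Lip}+\|r_j\|_\infty\lesssim B^2,\qquad
\|r_j\|_{\Lip}\lesssim B^3,
\]
and so $\|r_j\cdot z_j\|_{\Lip}\lesssim B^4$ by \eqref{prod}. By
Theorem~\ref{identity} and Lemma~\ref{Qlem},
\[
\cE^2\le\sum_{j=1}^6\int_{\Lambda_j}r_j\cdot z_j
\le\sum_{j=1}^6Q_j[r_j\cdot z_j]+CB^4\sum_{j=1}^6M_j^{-1/m_j}.
\]
The weights are positive and $Q_j[1]\lesssim1$, so the Cauchy--Schwarz inequality
over all nodes gives
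\[
\sum_{j=1}^6Q_j[r_j\cdot z_j]
\le E_T\Big(\sum_{j=1}^6Q_j\big[|z_j|^2\big]\Big)^{1/2}\lesssim B\,E_T .
\qedhere
\]
\end{proof}

\begin{remark}\label{other}
The proof uses nothing about the rules beyond positivity of the weights and
Lemma~\ref{Qlem}. Under the smoothness hypotheses of \cite{GRV}, the products
$r_j\cdot z_j$ are bounded in $C^2$ uniformly in $\theta$, by the same compactness
argument. The rates in \eqref{new} then hold for any positive rule which
satisfies Lemma~\ref{Qlem} with $\|g\|_{C^2}$ in place of $\|g\|_{\Lip}$. This is
the property used in \cite[(12)]{GRV}, so the conclusion does not depend on our
convention for the surface cells.
\end{remark}

\begin{remark}
The generalization error, given by $E_G^2=\sum_j\int_{\Lambda_j}|r_j|^2$, was not
needed above, but it is controlled by the same tools. Cauchy--Schwarz in
\eqref{id} gives $\cE^2\lesssim B\,E_G$, and Lemma~\ref{Qlem} with $g=|r_j|^2$
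gives $|E_G^2-E_T^2|\lesssim B^5\sum_jM_j^{-1/m_j}$. For solutions satisfying
\eqref{reg}, these two bounds answer the two questions in the introduction of
\cite{GRV}.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{Qlem}]
Let $\delta\lesssim M^{-1/m}$ be the largest diameter of a cell. We sum the
quadrature error cell by cell. A cell $K_i\subset\Lambda$ contributes at most
\[
\int_{K_i}|g-g(y_i)|\le|K_i|\,\delta\,\|g\|_{\Lip},
\]
and these contributions total at most $|\Lambda|\,\delta\,\|g\|_{\Lip}$. This
settles the surface rules.

For the box rules, a cell disjoint from $\Lambda$ contributes nothing. Each
remaining cell meets $\partial\Lambda$ and contributes at most
$2|K_i|\,\|g\|_\infty$. The set $\partial\Lambda$ is a finite union of Lipschitz
images of bounded subsets of $\mathbb R^{m-1}$, so it is covered by
$O(\delta^{1-m})$ balls of radius $\delta$. The concentric balls of radius
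$2\delta$ cover the remaining cells, whose total volume is therefore $O(\delta)$.
This proves the estimate, and taking $g=1$ gives the last assertion.
\end{proof}

\end{document}
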